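\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\pmax}{p_{\max}}
\newcommand{\MOS}{\textnormal{$C_{\max}$-\textsc{MOS}}}
\newcommand{\MOSD}{\textnormal{$C_{\max}$-\textsc{MOS-Dec}}}
\newcommand{\Th}{\Theta_2^{\mathrm P}}

\title{Multi-Organizational Scheduling:\\ Minimizing the Makespan Is Fixed-Parameter Tractable\\ in the Largest Processing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scheduling model in which $k$ organizations pool their identical machines and their sequential jobs. A joint schedule is \emph{individually rational} if no organization finishes later than it could on its own machines. Chen, Durand, and Hatschka~\cite{CDH} proved that finding such a schedule with minimum makespan is fixed-parameter tractable for the parameter $\pmax+k$, where $\pmax$ is the largest (integer) processing time. They asked whether $\pmax$ alone suffices.

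We show that it does: for any number of organizations, an instance $I$ can be solved in time $2^{O(\pmax^2\log\pmax)}|I|^{O(1)}$. Assuming the Exponential Time Hypothesis, the exponent is optimal up to its logarithmic factor. We also prove their conjecture that the decision variant is $\Th$-complete already for two organizations.
\end{abstract}

\section{Introduction}

Organizations that run their own computing clusters can often finish their work sooner by sharing machines. Multi-organizational scheduling (MOS), proposed by Pascual, Rzadca, and Trystram~\cite{PRT}, models such a pool. Each member contributes machines and jobs, and a coordinator looks for a joint schedule with small \emph{makespan}, the time at which all work is done.

Membership is voluntary, so the coordinator cannot ask an organization to finish later than it would alone. Chen, Durand, and Hatschka~\cite{CDH} formalized this requirement as \emph{individual rationality} and studied the problem \MOS{} of minimizing the makespan subject to it. Their main algorithmic theorem says that \MOS{} is fixed-parameter tractable (FPT) for the largest processing time $\pmax$ combined with the number $k$ of organizations. The parameter $k$ enters because every organization imposes its own deadline. They left open whether the problem stays tractable when jobs are short but the pool has many members.

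\paragraph{Main contributions.}
We answer this question and, under the Exponential Time Hypothesis (ETH), nearly determine the best dependence on $\pmax$.
\begin{itemize}
\item[--] \MOS{} is solvable in time $2^{O(\pmax\cdot\min\{k,\pmax\}\cdot\log\pmax)}|I|^{O(1)}$. In particular, it is FPT with respect to $\pmax$ alone (Theorem~\ref{thm:fpt}).
\item[--] Unless the ETH fails, it is not solvable in time $2^{o(\pmax^2)}|I|^{O(1)}$ (Theorem~\ref{thm:eth}). For a single organization, time $2^{O(\pmax\log\pmax)}|I|^{O(1)}$ is known to suffice~\cite{Roh}, so the quadratic exponent is caused by individual rationality.
\item[--] The decision variant is $\Th$-complete\footnote{$\Th$ contains the problems that a polynomial-time algorithm can decide with $O(\log|I|)$ calls to an NP oracle.} for $k=2$ (Theorem~\ref{thm:two}). Chen et al.\ proved $\Th$-completeness for unbounded $k$ and DP-hardness for $k=2$, and conjectured this statement.
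\end{itemize}
The algorithm exploits the origin of the deadlines: an organization with an early deadline also brings enough machines to meet it. As a result, the pool can be nearly saturated only close to time zero, close to a weighted median of the deadlines, and at the target makespan. This leaves at most $4\pmax^2$ deadlines to enforce. All others can be restored afterwards by exchanging jobs. Table~\ref{tab:results} compares the old and new results. Statements marked ($\star$) are proved in full in the appendix.

\paragraph{Related work.}
Earlier papers on MOS focus on approximation. Pascual et al.~\cite{PRT} treat parallel jobs and Cohen et al.~\cite{CCTW} sequential ones. Durand and Pascual~\cite{DP} take the local schedules as input, and Ooshita et al.~\cite{OII} let organizations tolerate a bounded loss.

For one organization, Mnich and Wiese~\cite{MW} gave the first FPT algorithm for $\pmax$. Rohwedder~\cite{Roh} obtains time $\pmax^{O(d)}|I|^{O(1)}$ for $d$ distinct processing times, even on uniform machines, and we use his integer programming algorithm. Chen, Jansen, and Zhang~\cite{CJZ} exclude time $2^{O(\pmax^{1-\varepsilon})}|I|^{O(1)}$ under the ETH. Assigning most jobs in advance, as in our Lemma~\ref{lem:short}, is an established technique in this setting~\cite{MW,JKZ}.

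Our Lemma~\ref{lem:balance} is a constructive form of a known exchange argument. Chen et al.~\cite{CDH} balance the machines at every deadline to within $\pmax^3+\pmax$. Bringmann et al.~\cite{BHKS}, building on Klein, Polak, and Rohwedder~\cite{KPR}, achieve $4\pmax^2$ for several objectives, including maximum lateness. The running times that they derive are exponential in the number of machines. Our hardness proofs borrow the encoding of three-dimensional matching by Garey and Johnson~\cite{GJ}, the use of long jobs to prescribe machine capacities from~\cite{CDH}, and ideas from the representation of integer programs by $r\times c\times3$ tables due to De Loera and Onn~\cite{DO}.

\section{Preliminaries}

We write $[z]=\{1,\dots,z\}$. An instance $I$ has organizations $O_1,\dots,O_k$, where $O_i$ owns $m_i\ge1$ machines and a set $J_i$ of jobs. There are $m$ machines in total, all identical, and $\mathcal J$ is the set of all $n$ jobs. Every job has a positive integer processing time, also called its \emph{length}, and $\Sigma(A)$ is the total length of a set $A$ of jobs. As in~\cite{CDH}, numbers are encoded in unary. We abbreviate $p=\pmax$ and assume $p\ge2$; for unit jobs, all arguments apply with $p=2$.

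\paragraph{Schedules and individual rationality.}
A \emph{schedule} gives each job a machine and a nonnegative integer starting time. Jobs run without interruption, and jobs on one machine do not overlap. The \emph{optimal local makespan} $D_i$ is the least makespan of $J_i$ on $m_i$ machines. Thus
\begin{equation}\label{eq:volume}
\Sigma(J_i)\le m_iD_i\qquad\text{for all }i\in[k].
\end{equation}
A schedule of $\mathcal J$ on all $m$ machines is \emph{individually rational} if, for each $i$, it completes $J_i$ by time $D_i$.

\begin{example}
Let $O_1$ own two machines and two unit jobs, and let $O_2$ own one machine and two jobs of length $2$. Then $D_1=1$ and $D_2=4$. Makespan $2$ requires the unit jobs to share a machine, which $O_1$ rejects. The best individually rational schedule has makespan $3$.
\end{example}

\paragraph{Central problems.}
\MOS{} asks for an individually rational schedule of least makespan. In \MOSD, we are also given an integer $\tau$ and must decide whether this makespan is at most $\tau$. The values $D_i$ are not part of the input.

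\paragraph{Remarks.}
By the sparsification lemma~\cite{IPZ} and the usual splitting of variables, the ETH excludes time $2^{o(N)}$ for satisfiability of CNF formulas with at most $N$ variables and $N$ clauses, at most three literals per clause, and at most three occurrences per variable. On the algorithmic side, we need the following result on \emph{multi-choice integer programs}.

\begin{proposition}[{Rohwedder~\cite[Theorem 2]{Roh}}]\label{prop:mc}
Let $S_1,\dots,S_g\subseteq\{-\Delta,\dots,\Delta\}^R$, let $n_1,\dots,n_g\in\mathbb N$, and let $b\in\mathbb Z^R$. In time $(R\Delta g)^{O(R)}\bigl(\sum_i(|S_i|+n_i)\bigr)^{O(1)}$, one can choose exactly $n_i$ vectors from each $S_i$, with repetition, so that all chosen vectors sum to $b$, or report that this is impossible.
\end{proposition}

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Parameter & Chen et al.~\cite{CDH} & This paper & \\
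\midrule
$k$ & DP-hard for $k=2$ & $\Th$-complete for $k=2$ & [T\ref{thm:two}]\\
$p$ & open & FPT, $2^{O(p^2\log p)}$ & [T\ref{thm:fpt}]\\
 & & no $2^{o(p^2)}$ under the ETH & [T\ref{thm:eth}]\\
$p+k$ & FPT & $2^{O(p\min\{k,p\}\log p)}$ & [T\ref{thm:fpt}]\\
$\tau$ & FPT & $2^{O(\tau\log\tau)}$ & [C\ref{cor:tau}]\\
\bottomrule
\end{tabular}
\caption{Complexity of \MOSD, where $p=\pmax$. Factors polynomial in $|I|$ are omitted.}
\label{tab:results}
\end{table}

\section{Minimizing the Makespan}\label{sec:makespan}

\subsection{General Complexity}

We first show that two organizations make the problem as hard as any number.

\begin{theorem}[$\star$]\label{thm:two}
\MOSD{} is $\Th$-complete for $k=2$.
\end{theorem}

\begin{proof}[Proof sketch]
We compare the numbers $\alpha$ and $\beta$ of no-instances in two sorted lists of matching instances. Each list is encoded in the optimal makespan of one set of jobs, and $O_1$ owns both sets. For a suitable $B$, the first set determines $D_1=B+\alpha$. In a joint schedule, the long jobs of $O_2$ leave gaps that absorb the first set exactly. The remaining jobs of $O_1$ then need time $B+\beta$, so the instance is positive exactly when $\beta\le\alpha$.
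\end{proof}

The next result limits what an algorithm for the parameter $\pmax$ can achieve.

\begin{theorem}[$\star$]\label{thm:eth}
Unless the ETH fails, \MOSD{} cannot be solved in time $2^{o(\pmax^2)}|I|^{O(1)}$, even if the optimal local makespans are supplied with the input.
\end{theorem}

\begin{proof}[Proof sketch]
We express a formula of size $N$ by $O(\sqrt N)$ layers of $O(\sqrt N)$ linear equations each. Truth values travel between layers as bits of integers of size $2^{O(\sqrt N)}$. This system becomes a problem of routing paths of three colors through an acyclic network. Finally, arcs become jobs of length $O(\sqrt N)$, vertices become organizations, and paths become machines. The color of a path is recorded in the completion times modulo $3$. The resulting instance has size $2^{O(\sqrt N)}$.
\end{proof}

\subsection{Algorithmic Results}

Our main result, Theorem~\ref{thm:fpt}, rests on one observation and four lemmas. We discard most deadlines, shorten the time between the remaining ones, and solve what is left by an integer program.

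A \emph{deadline instance} consists of $m$ machines and of jobs with lengths in $[p]$ and positive integer deadlines. Let $W(t)$ be the total length of the jobs due by time $t$. For an assignment of jobs to machines, the \emph{load} $L_z(t)$ is the part of $W(t)$ assigned to machine $z$. The assignment is \emph{feasible} if $L_z(t)\le t$ for every machine $z$ and every deadline $t$. The following is the earliest-due-date rule.

\begin{obs}\label{obs:edd}
An assignment extends to a schedule that meets all deadlines if and only if it is feasible.
\end{obs}

\begin{proof}
Necessity is clear. If each machine $z$ processes its jobs in order of deadline without pausing, then a job with deadline $t$ ends by time $L_z(t)$.
\end{proof}

An assignment is \emph{balanced} if $|L_z(t)-L_y(t)|\le p^2$ for all machines $y,z$ and all times $t$. We need to balance assignments that may be infeasible, so we state the exchange argument of~\cite{KPR,CDH,BHKS} in the following form.

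\begin{lemma}\label{lem:balance}
Any assignment can be made balanced in polynomial time without increasing $\max_zL_z(t)$ for any $t$.
\end{lemma}

\begin{proof}
Any two sequences of $p$ numbers from $[p]$ have nonempty subsequences of equal sum. Indeed, let $a_0,\dots,a_p$ and $b_0,\dots,b_p$ be their prefix sums, with $a_0=b_0=0$ and, by symmetry, $a_p\le b_p$. Let $f(i)$ be the least index with $b_{f(i)}\ge a_i$. The $p+1$ differences $b_{f(i)}-a_i$ lie in $\{0,\dots,p-1\}$. Two of them agree, which gives $a_{i'}-a_i=b_{f(i')}-b_{f(i)}$ for some $i<i'$.

Suppose that $L_z(t)-L_y(t)>p^2$, and sort the jobs of both machines by deadline. Let $A^*$ be the last $p$ jobs on $z$ that are due by $t$. Let $B^*$ be the first $p$ jobs on $y$ that are due after $t$, or all of them if there are fewer. If $|B^*|=p$, choose nonempty sets $A\subseteq A^*$ and $B\subseteq B^*$ with $\Sigma(A)=\Sigma(B)$. Otherwise, let $A$ consist of one job of $A^*$ and let $B=\emptyset$. Move $A$ to $y$ and $B$ to $z$.

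For every time $s$, this transfers some amount $\varepsilon(s)\ge0$ from $L_z(s)$ to $L_y(s)$. We claim that the loads before the exchange satisfy
\begin{equation}\label{eq:swap}
L_y(s)+\varepsilon(s)<L_z(s)\qquad\text{whenever }\varepsilon(s)>0.
\end{equation}
\begin{itemize}
\item[--] Let $s\le t$. Some job of $A^*$ is due by $s$, and hence so are all jobs preceding $A^*$ on $z$. Therefore $L_z(s)\ge L_z(t)-p^2+\varepsilon(s)>L_y(s)+\varepsilon(s)$.
\item[--] Let $s>t$ and $B\ne\emptyset$. Then $\varepsilon(s)$ is the total length of the jobs in $B$ that are due after $s$. Since there is such a job, all jobs on $y$ with deadline in $(t,s]$ lie in $B^*$. Hence $L_y(s)+\varepsilon(s)\le L_y(t)+\Sigma(B^*)<L_z(t)\le L_z(s)$.
\item[--] Let $s>t$ and $B=\emptyset$. Then $L_y(s)+\varepsilon(s)\le L_y(t)+(p-1)p+p<L_z(s)$.
\end{itemize}
By~\eqref{eq:swap}, no maximum load increases. Moreover, the sum of the squared loads over all machines and deadlines strictly decreases, because $\varepsilon$ is positive at the deadline of any job in $A$. This sum is a polynomially bounded integer, so polynomially many exchanges suffice.
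\end{proof}

Fix an instance $I$ and an integer $\tau$ with $\Sigma(\mathcal J)/m\le\tau\le\Sigma(\mathcal J)$. We form a deadline instance $I_\tau$ by giving the jobs of $O_i$ the deadline $\min\{D_i,\tau\}$ and adding $m\tau-\Sigma(\mathcal J)$ unit jobs with deadline $\tau$. The new jobs only fill idle time. So $I_\tau$ has a feasible assignment exactly when $I$ has an individually rational schedule of makespan at most $\tau$. We have $W(\tau)=m\tau$ and, by~\eqref{eq:volume},
\begin{equation}\label{eq:W}
W(t)\le\sum_{i\,:\,D_i\le t}m_iD_i\le mt\qquad\text{for }0\le t<\tau.
\end{equation}
Call a deadline $t$ \emph{critical} if $W(t)>m(t-p^2)$. In particular, $\tau$ is a critical deadline. Let $I'_\tau$ arise from $I_\tau$ by rounding every deadline up to the nearest critical one. This changes neither $W(t)$ nor any load $L_z(t)$ at a critical deadline $t$.

For an instance with distinct deadlines $t_1<\dots<t_r$, put $t_0=0$. \emph{Phase $h$} is the set of jobs with deadline $t_h$. The instance is \emph{tight} if
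\[
m(t_h-p^2)<W(t_h)\le mt_h\quad\text{for all }h\in[r],\qquad\text{and}\qquad W(t_r)=mt_r.
\]
Its \emph{width} is $\omega=\sum_{h=1}^r\min\{p,\,t_h-t_{h-1}\}$. By construction, $I'_\tau$ is tight. The next lemma is the step that removes the dependence on $k$.

\begin{lemma}\label{lem:critical}
The instance $I'_\tau$ has at most $4p^2$ distinct deadlines and width at most $\min\{(k+1)p,\,4p^2+2p\}$. Every feasible assignment for $I_\tau$ is feasible for $I'_\tau$. Conversely, a feasible assignment for $I'_\tau$ can be turned into one for $I_\tau$ in polynomial time.
\end{lemma}

\begin{proof}
Let $\mu$ be the least integer such that the organizations with $D_i\le\mu$ own at least $m/2$ machines. Consider a deadline $t<\tau$. If $2p^2\le t<\mu$, then~\eqref{eq:W} gives $W(t)\le mt/2\le m(t-p^2)$. If $t\ge\mu+2p^2$, it gives
\[
mt-W(t)\ \ge\sum_{i\,:\,D_i\le\mu}m_i(t-D_i)\ \ge\ \frac m2\cdot2p^2=mp^2.
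\]
Thus every critical deadline lies in $[1,2p^2)\cup[\mu,\mu+2p^2)\cup\{\tau\}$, a set with at most $4p^2$ integers. The three parts contribute at most $2p^2$, $2p^2+p$, and $p$ to the width. The width is also at most $(k+1)p$, as there are at most $k+1$ deadlines.

Raising deadlines preserves feasibility. For the converse, view a feasible assignment for $I'_\tau$ as an assignment for $I_\tau$. It satisfies $L_z(t)\le t$ at all critical deadlines. Now apply Lemma~\ref{lem:balance} in $I_\tau$, which preserves these inequalities. At every other deadline $t$, balance yields $L_z(t)\le W(t)/m+p^2\le t$.
\end{proof}

The remaining deadlines may be far apart. We bring them closer by assigning jobs in advance.

\begin{lemma}\label{lem:short}
A tight instance can be reduced in polynomial time to an equivalent tight instance of the same width in which $t_h-t_{h-1}<4p^3$ for all $h$. Feasible assignments can be translated back in polynomial time.
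\end{lemma}

\begin{proof}
Suppose that $t_h-t_{h-1}\ge4p^3$. By tightness, phase $h$ has total length greater than $m(t_h-p^2)-mt_{h-1}\ge3mp^3$. Hence some length $q$ occurs more than $mp$ times in this phase. Delete $m$ of these jobs and subtract $q$ from each of $t_h,\dots,t_r$. The new instance is tight and has the same width. A feasible assignment for it extends to the old instance by giving one deleted job to each machine.

For the other direction, suppose that the old instance has a feasible assignment. It suffices to find one in which every machine has a job of length $q$ from phase $h$. By Lemma~\ref{lem:balance}, we may start from a balanced one. The total lengths that two machines receive from phase $h$ then differ by at most $2p^2$. Each machine thus receives length at least $3p^3-2p^2\ge p^2$, and so at least $p$ jobs, from this phase.

Let $z$ be a machine on which none of these jobs has length $q$. Among any $q$ of them, two prefix sums agree modulo $q$, so some nonempty subset has total length $cq$ with $1\le c\le p$. Another machine has more than $p$ jobs of length $q$ from phase $h$. Exchange $c$ of those for the subset. No load changes, and both machines now have a job of the required kind. Repeating this gives the desired assignment.

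Each reduction step deletes $m$ jobs, so applying it exhaustively takes polynomial time.
\end{proof}

A small width lets us describe schedules by few equations, since we need to follow the machines only shortly before each deadline.

\begin{lemma}\label{lem:ip}
For a tight instance of width $\omega$ with $t_h-t_{h-1}<4p^3$ for all $h$, one can find a feasible assignment, or decide that none exists, in time $(\omega p)^{O(\omega)}m^{O(1)}$.
\end{lemma}

\begin{proof}
Note that $r\le\omega$ and $t_r\le4p^3\omega$. Call $h\in[r]$ \emph{long} if $t_h-t_{h-1}>p$. Let $V$ be the set of nonnegative integers in $\bigcup_{h=0}^r(t_h-p,t_h]$. Then $|V|=\omega+1$, and at most $\omega/p$ indices are long. We use one coordinate for each $v\in V$ and one for each pair $(h,q)$ with $h$ long and $q\in[p]$. Denote the unit vectors by $e_v$ and $f_{h,q}$. The integer program makes the following choices.
\begin{enumerate}
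\item[(1)] Each job, say of length $q$ and deadline $t_i$, chooses either a vector $e_{u+q}-e_u$ with $u,u+q\in V$ and $u+q\le t_i$, or a vector $-f_{h,q}$ with $h\le i$ long.
\item[(2)] For each long $h$, we choose $m$ \emph{blocks}. A block is a vector $e_v-e_u+\sum_qc_qf_{h,q}$, where $u,v\in V$, the $c_q$ are nonnegative integers, and $v=u+\sum_qqc_q\le t_h$.
\end{enumerate}
The chosen vectors must sum to $m(e_{t_r}-e_0)$.

Given a solution, regard each chosen term $e_v-e_u$ with $u<v$ as an arc from $u$ to $v$. These arcs form an acyclic flow of value $m$, so they split into $m$ paths from $0$ to $t_r$. Each path describes a machine. An arc of type (1) is an interval in which its job runs and meets its deadline. A block for $h$ offers $c_q$ places of length $q$ for each $q$, all ending by $t_h$. Coordinate $(h,q)$ says that the number of such places equals the number of jobs that chose $-f_{h,q}$. These jobs are due no earlier than $t_h$, so they can fill the places.

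Conversely, take a schedule that meets all deadlines. It has no idle time before $t_r$, since $W(t_r)=mt_r$. For a long $h$, the jobs that one machine completes in $(t_{h-1},t_h]$ run consecutively from some $u\in(t_{h-1}-p,t_{h-1}]$ to some $v\in(t_h-p,t_h]$. They define a block. Each of them is due no earlier than $t_h$ and chooses the appropriate $-f_{h,q}$. Any other job ends in $(t_{h-1},t_h]$ for an index $h$ that is not long. Its start and end both lie in $(t_{h-1}-p,t_h]$, and hence in $V$, so it chooses the corresponding arc. These choices have the required sum.

It remains to apply Proposition~\ref{prop:mc}. There are $R\le2\omega+1$ coordinates, and entries are bounded by $\Delta=t_r$. Jobs of equal length and deadline have the same options, so $g\le r(p+1)$. A job has at most $|V|+r$ options. A long index, which can exist only if $p\le\omega$, has at most $|V|(t_r+1)^p$ possible blocks. At most $m(t_r+r)$ vectors are chosen. The stated running time follows.
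\end{proof}

\begin{theorem}\label{thm:fpt}
\MOS{} can be solved in time $2^{O(\pmax\cdot\min\{k,\pmax\}\cdot\log\pmax)}|I|^{O(1)}$. In particular, it is FPT with respect to $\pmax$.
\end{theorem}

\begin{proof}
We first compute each $D_i$. For an integer $t$ between $\Sigma(J_i)/m_i$ and $\Sigma(J_i)$, pad $J_i$ with unit jobs to total length $m_it$ and give all jobs the deadline $t$. On $m_i$ machines, this is a tight instance of width at most $p$. Lemmas~\ref{lem:short} and~\ref{lem:ip} therefore decide whether $D_i\le t$ in time $p^{O(p)}|I|^{O(1)}$. (If $J_i=\emptyset$, then $D_i=0$.)

Next, we try all integers $\tau$ between $\Sigma(\mathcal J)/m$ and $\Sigma(\mathcal J)$. This range contains the optimum, because optimal local schedules together form an individually rational schedule. By Lemma~\ref{lem:critical}, the tight instance $I'_\tau$ is equivalent to $I_\tau$ and has width $O(p\min\{k,p\})$. Lemmas~\ref{lem:short} and~\ref{lem:ip} solve it in time $p^{O(p\min\{k,p\})}|I|^{O(1)}$. For the least feasible $\tau$, Lemma~\ref{lem:critical} provides a feasible assignment for $I_\tau$. We sequence it by Observation~\ref{obs:edd} and remove the added unit jobs.
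\end{proof}

The proof has two further consequences.

\begin{corollary}\label{cor:tau}
\MOSD{} can be solved in time $2^{O(\tau\log\tau)}|I|^{O(1)}$.
\end{corollary}

\begin{proof}
Reject if a job is longer than $\tau$ or if $\Sigma(\mathcal J)>m\tau$, and accept if $\tau>\Sigma(\mathcal J)$. Otherwise, compute the $D_i$ and solve $I'_\tau$ as above. All instances involved have width $O(\tau)$.
\end{proof}

\begin{corollary}\label{cor:given}
Suppose that the $D_i$ are arbitrary integers satisfying~\eqref{eq:volume}, given as input. Within the time bound of Theorem~\ref{thm:fpt}, one can find a schedule of least makespan that completes each $J_i$ by $D_i$, or decide that none exists.
\end{corollary}

\begin{proof}
Once the $D_i$ are known, the reduction to $I'_\tau$ uses only~\eqref{eq:volume}. If the deadlines can be met at all, they can be met with makespan at most $\Sigma(\mathcal J)$.
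\end{proof}

For sequential jobs on identical machines, Corollary~\ref{cor:given} covers prescribed local schedules, as well as organizations that tolerate a given factor of delay.

\section{Conclusion}

Minimizing the makespan under individual rationality is FPT with respect to $\pmax$, however many organizations take part. Under the ETH, the exponent $O(\pmax^2\log\pmax)$ cannot be lowered to $o(\pmax^2)$. Without a bound on the processing times, two organizations already make the decision problem $\Th$-complete.

Three questions remain. First, can the logarithmic factor be removed? Second, our lower bound uses on the order of $\pmax^2$ organizations; what is the best exponent for smaller $k$? Third, our method depends on deadlines and does not apply to the sum of completion times, whose complexity with respect to $\pmax$ was also left open in~\cite{CDH}.

\appendix
\section{Additional Material for Section~\ref{sec:makespan}}

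\subsection{Proof of Theorem~\ref{thm:two}}

Membership in $\Th$ is shown in~\cite[Theorem 1]{CDH}. For hardness, recall that \textsc{3-Dimensional Matching} asks whether a family of triples over three parts of equal size contains a perfect matching. Consider two lists of $h$ instances of this NP-complete problem, each \emph{sorted} so that its yes-instances come first. Let $\alpha$ and $\beta$ count the no-instances in the first and the second list. Deciding whether $\alpha<\beta$ is $\Th$-hard by~\cite[Theorem 3.2]{LM}. Since $\Th$ is closed under complement, so is deciding whether $\beta\le\alpha$.

\begin{claim}\label{cl:value}
Given a sorted list of $h$ instances with $\alpha$ no-instances, and any integer $K$ above a polynomially bounded threshold, one can construct in polynomial time a number $a$ and a set of $4a$ jobs with lengths in $(K/2,2K)$ whose optimal makespan on $a$ machines is $4K+h+\alpha$.
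\end{claim}

\begin{proof}
Give all triples weight $0$. To the $i$th instance, add an arbitrary perfect matching of new triples of weight $h+1-i$, allowing repeated triples. Take the disjoint union of the instances. If $\alpha>0$, the first no-instance has index $h+1-\alpha$. Thus, in all cases, the least possible maximum weight in a perfect matching of the union is $\alpha$. Let the union have $a$ triples, and identify each of its three parts with $[\nu]$.

We describe each job by a vector in $\mathbb Z^4$ and a \emph{surcharge}.
\begin{itemize}
\item[--] A triple $(x_1,x_2,x_3)$ has one job, with vector $(-x_1,-x_2,-x_3,0)$. Its surcharge is the weight of the triple.
\item[--] An element $x$ of part $i$ has as many jobs as there are triples containing it. Their vectors have $x$ in coordinate $i$ and zeros elsewhere, except that one \emph{marked} job has fourth coordinate $1$, $1$, or $-2$, for $i=1,2,3$ respectively. Marked jobs of part $1$ have surcharge $h$, and all other element jobs have surcharge $0$.
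\end{itemize}
There are $4a$ jobs, and their vectors sum to zero. Let $\varphi(v)=\sum_{i=1}^4v_i(8\nu+1)^{i-1}$. A job with vector $v$ and surcharge $s$ gets length $K+(2h+1)\varphi(v)+s$. Let $\Lambda$ be the largest value of $|(2h+1)\varphi(v)+s|$ over all jobs. We require $K>5\Lambda+2h$, which puts all lengths in $(K/2,2K)$.

Consider a schedule of makespan at most $4K+2h$. No machine can hold five jobs, so each holds four. The sum $v$ of their vectors satisfies $\varphi(v)\le0$, as otherwise the load exceeds $4K+2h$. Summing over the machines shows that $\varphi(v)=0$ on each. Since $|v_i|\le8\nu$, it follows that $v=0$. By the first three coordinates, each machine holds one triple job and one job for each element of that triple. By the fourth, either all three element jobs are marked or none is. The triples on machines with marked jobs therefore form a perfect matching.

Conversely, every perfect matching yields an assignment of this form. A triple of weight $w$ gives load $4K+h+w$ if it is in the matching, and $4K+w\le4K+h$ otherwise. So the optimal makespan is $4K+h+\alpha$.
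\end{proof}

Apply Claim~\ref{cl:value} to the second list. This gives a set $J'$ of $4a'$ jobs with optimal makespan $B'+\beta$ on $a'$ machines, where $B'=4K'+h$. Then apply it to the first list with $K\ge2(B'+h)$. This gives a set $J$ of $4a$ jobs with optimal makespan $B+\alpha$ on $a$ machines, where $B=4K+h$. Jobs in $J'$ have length at most $B'$, and jobs in $J$ have length in $(B'+h,B]$.

Organization $O_1$ owns $a+4a'$ machines, the jobs in $J\cup J'$, and $4a'$ \emph{offset jobs} of length $B-B'$. A machine of load at most $B+h$ that holds an offset job has no room for a second one or for a job of $J$. Hence, in a local schedule of makespan at most $B+h$, the jobs of $J$ use at most $a$ machines. On the other hand, each job of $J'$ fits with an offset job within time $B$. Therefore $D_1=B+\alpha$.

Designate all jobs of $J$ and $3a'$ of the offset jobs. Form a list of $4a+4a'$ \emph{capacities}, consisting of the lengths of the designated jobs and $a'$ copies of $B+h$. Set $\tau=3(B+h)$. Organization $O_2$ owns $3a$ machines and, for each capacity $c$ in the list, a job of length $\tau-c\ge2\tau/3$. It has more jobs than machines, so $D_2>\tau$. All numbers are polynomially bounded.

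There are $4a+4a'$ machines in total. In a schedule of makespan at most $\tau$, each holds exactly one job of $O_2$, which we may run last. Thus the instance is positive if and only if the jobs of $O_1$ can be packed into bins of sizes $\min\{c,B+\alpha\}$, one for each capacity $c$.

Every designated job has its own bin of exactly its length. If it is packed elsewhere, we exchange it with the contents of that bin. This preserves feasibility and moves no designated job out of its own bin. We may therefore discard the designated jobs and their bins. What remains are $J'$ and $a'$ offset jobs, to be packed into $a'$ bins of size $B+\alpha$. Each bin must take one offset job, which leaves room $B'+\alpha$. The jobs of $J'$ fit if and only if $\beta\le\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:eth}}

We start from a formula with at most $N$ variables and $N$ clauses, in which every clause has one to three literals and every variable has one to three occurrences. The reduction has three steps.

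\paragraph{From the formula to equations.}
A \emph{layered system of size $\lambda$} consists of linear equations in integer unknowns $w$ with bounds $0\le w\le U_w$. Unknowns and equations are distributed over layers $1,\dots,\lambda$, with at most $\lambda$ of each per layer. An unknown of layer $\ell$ may occur only in equations of layers $\ell$ and $\ell+1$. The system is \emph{tripartite} if
\begin{itemize}
\item[--] each equation has the form $\sum_{w\in E}w=\beta_E$ for a set $E$ of unknowns, where $0\le\beta_E\le U_E:=\sum_{w\in E}U_w$;
\item[--] the equations are divided into classes $0,1,2$, and every unknown occurs in exactly one equation of each class; and
\item[--] the right-hand sides have the same sum in all three classes.
\end{itemize}

\begin{claim}\label{cl:system}
One can construct in polynomial time a tripartite layered system of size $O(\sqrt N)$, with bounds $2^{O(\sqrt N)}$, that is solvable if and only if the formula is satisfiable.
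\end{claim}

\begin{proof}
Let $g=\lceil\sqrt N\rceil$. Split the variables into $g$ groups of size at most $g$, and do the same for the clauses. For $i\in[g]$, layer $i$ has a $0/1$ unknown for each variable in group $i$. For $j\in[g]$, layer $g+j$ has a $0/1$ unknown, called a \emph{copy}, for each occurrence of a variable in clause group $j$. A literal is represented by $y$ or $1-y$, where $y$ is its copy. For each clause, the same layer has an unknown $s\in\{0,1,2\}$ and an equation saying that the literals sum to $1+s$.

It remains to make the copies agree with the variables. Let $y_1,\dots,y_r$ be the copies of clause group $j$, so $r\le3g$, and let $x_1,\dots,x_r$ be the corresponding variables. Index them in order of the layers of the $x_i$. We will require the binary numbers $x_1\cdots x_r$ and $y_1\cdots y_r$ to be equal.

A \emph{register} is a sequence of unknowns with bound $2^{3g}$. An equation sets the first to $0$. Every later unknown $R'$ is tied to its predecessor $R$ by an equation in the layer of $R'$. This is either $R'=R$, with $R'$ one layer after $R$, or $R'=R+R+b$, which \emph{appends} a bit $b$ and has $R$, $R'$, and $b$ in one layer. For clause group $j$, one register runs from layer $1$ to layer $g+j$ and appends $x_1,\dots,x_r$ as it passes their layers. A second register lies within layer $g+j$ and appends $y_1,\dots,y_r$. We equate the last unknowns of the two.

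This system is solvable exactly when the formula is satisfiable. Each of its $2g$ layers has $O(g)$ unknowns and equations. Move all unknowns to the left-hand sides and count $R+R$ as two occurrences. Then each unknown has one to three occurrences, each with coefficient $\pm1$.

To make the system tripartite, replace an unknown $w$ with $c$ occurrences by unknowns $w_1,\bar w_1,\dots,w_c,\bar w_c$ with the same layer and bound. In that layer, add the equations $w_i+\bar w_i=U_w$ to class $0$ and $\bar w_i+w_{i+1}=U_w$ to class $1$, with indices modulo $c$. They say that all $w_i$ agree and that $\bar w_i=U_w-w_i$. In the old equations, replace the $i$th occurrence of $w$ by $w_i$ if the term is $+w$, and by $\bar w_i-U_w$ if the term is $-w$. Each old equation then takes the form $\sum_{w\in E}w=\beta_E$. Here $0\le\beta_E\le U_E$, because each old equation on its own is solvable within the bounds.

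Class $2$ consists of these equations and their mirror images, obtained by exchanging barred and unbarred unknowns and replacing $\beta_E$ by $U_E-\beta_E$. A mirror image follows from its original and class $0$. Each new unknown now occurs once per class, and the right-hand sides in each class sum to half the sum of all bounds.
\end{proof}

\paragraph{From equations to a network.}
A \emph{network} is a directed multigraph whose vertices are integers between a source $0$ and a sink $T$. Every arc $(u,v)$ has $u<v$, no arc joins $0$ to $T$, and every inner vertex has equal in-degree and out-degree. Arcs leaving $0$ or entering $T$ have prescribed colors in $\{0,1,2\}$, and each color occurs equally often at the source and at the sink. A \emph{routing} extends this coloring to all arcs so that, at every inner vertex, each color enters as often as it leaves.

\begin{claim}\label{cl:network}
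Consider a tripartite layered system of size $\lambda$ with bounds at most $U$. Put $P=22\lambda$ and $T=(2\lambda+1)P$. Define the \emph{height} of a vertex by $y(v)=v\bmod P$ for $v<T$, and $y(T)=P$. In time polynomial in $\lambda$ and $U$, one can construct a network that has a routing if and only if the system is solvable, and that has the following properties.
\begin{enumerate}
\item[(a)] Every arc $(u,v)$ satisfies $v-u<2P$ and $y(u)<y(v)$.
\item[(b)] Every inner vertex $v$ is of one of two kinds. For the first kind, all arcs entering $v$ come from the source and have the same color. For the second kind, none comes from the source, and there is a vertex $u$ such that $v-u$ divides $v$ and $A\ge T^2(A'+1)$, where $A$ counts the arcs $(u,v)$ and $A'$ counts the other arcs entering $v$.
\end{enumerate}
\end{claim}

\begin{proof}
For each color $c$, define two paths from $0$ to $T$. \emph{Entry line $c$} passes through the vertices $a_c(x)=x(P+4-c)$, and \emph{exit line $c$} passes through the vertices $b_c(x)=x(P+8+c)$, for $x=1,\dots,2\lambda$. All copies of the first and last arcs of these two lines have color $c$.

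Call $[xP,(x+1)P)$ \emph{column $x$}. In this column, the six lines have heights $2x$, $3x$, $4x$, $8x$, $9x$, and $10x$, all below $P$. Layer $\ell$ is placed in column $x=\lambda+\ell$. Its $i$th unknown becomes the vertex of height $4x+2i-1$, and its $i$th equation becomes the vertex of height $4x+2\lambda+2i-1$. These vertices are odd and lie strictly between the even vertices $a_0(x)$ and $b_0(x)$.

We add the following arcs and paths, keeping parallel arcs. Colors and classes are taken modulo $3$, and $x$ is the column of the unknown or equation in question.
\begin{enumerate}
\item[(1)] For each unknown $w$, add $U_w$ arcs from $w$ to each of its three equations.
\item[(2)] For each unknown $w$ and each color $c$, add $U_w$ paths that follow entry line $c$ from $0$ to $a_c(x)$ and then go directly to $w$.
\item[(3)] For each equation $E$ of class $c$, add $\beta_E$ paths that go from $E$ directly to $b_c(x)$ and then follow exit line $c$ to $T$. Add $U_E-\beta_E$ such paths for exit line $c+1$.
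\item[(4)] For each unknown or equation $v$, add $M_1$ paths that follow entry line $0$ from $0$ to $a_0(x)$, continue in steps of $2$ to $v-1$, visit $v$ and then $b_0(x)$, and follow exit line $0$ to $T$.
\item[(5)] Add $M_2$ copies of each of the six lines.
\end{enumerate}
Here $M_1=T^2(A_1+1)$ and $M_2=T^2(A_2+1)$, where $A_1$ counts the arcs in (1)--(3) and $A_2$ counts those in (1)--(4). \emph{The paths in (4) and (5) serve only to establish (b), which will let us control the optimal local makespans.}

Every inner vertex has equal in-degree and out-degree. Each color occurs $\sum_wU_w$ times at the source in (2). It occurs equally often at the sink in (3), since the three classes have the same sum of right-hand sides. So we have a network, and its size is polynomial in $\lambda$ and $U$.

Every arc increases the height and advances by at most one column, which gives (a). For (b), the six vertices in column $1$ are of the first kind. For any other inner vertex of a line, take as $u$ its predecessor on that line; then $A\ge M_2$ and $A'\le A_2$. For an unknown or equation $v$, take $u=v-1$; then $A\ge M_1$ and $A'\le A_1$. The remaining inner vertices are the even ones introduced in (4). For these, $u=v-2$ gives $A\ge M_1$ and $A'=0$.

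Now consider a routing. Each inner vertex of an entry line, and each even vertex introduced in (4), has only one in-neighbor. By induction from the source, all arcs at such a vertex have the color of the entry line from which it is reached. Symmetrically, each inner vertex of exit line $c$ has only one out-neighbor, so all its arcs have color $c$. Hence every path added in (2)--(5) must be monochromatic, in the color of the lines it uses. With these colors, the paths in (4) and (5) contribute equally to both sides of every routing condition. The conditions that remain concern the arcs in (1):
\begin{itemize}
\item[--] an unknown $w$ must send $U_w$ arcs of each color;
\item[--] an equation $E$ of class $c$ must receive $\beta_E$ arcs of color $c$, $U_E-\beta_E$ arcs of color $c+1$, and none of the third color.
\end{itemize}
Let $\xi_c(w)$ count the arcs of color $c$ from $w$ to its equation of class $c$. The other arcs from $w$ to that equation have color $c+1$. The condition at $w$ thus reads $\xi_c(w)+U_w-\xi_{c-1}(w)=U_w$ for all $c$, that is, $\xi_0(w)=\xi_1(w)=\xi_2(w)$. The condition at $E$ says that these common values sum to $\beta_E$. So a routing yields a solution of the system. Conversely, a solution prescribes values $\xi_c(w)$, and hence a coloring, satisfying all conditions.
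\end{proof}

\paragraph{From the network to organizations.}
Let $F$ be the number of arcs leaving the source, and set $\tau=3T$. Each arc becomes an \emph{arc job}, whose length is
\[
\begin{cases}
3v-c&\text{for an arc $(0,v)$ of color $c$,}\\
3(v-u)&\text{for an arc $(u,v)$ between inner vertices,}\\
3(T-u)+c&\text{for an arc $(u,T)$ of color $c$.}
\end{cases}
\]
Each inner vertex $v$ has an organization, which owns the jobs of the arcs entering $v$.

If $v$ is of the first kind, with color $c$, its organization has one machine per job. Then $D_v=3v-c$. If $v$ is of the second kind, take $u,A,A'$ from (b) and put $d=v/(v-u)$. The organization gets $\lceil A/d\rceil+A'$ machines. It achieves makespan $3v$ by putting up to $d$ jobs of arcs $(u,v)$ on a machine and giving every other job a machine of its own. It cannot do better. Indeed, $d\le T$ implies
\[
(d-1)\bigl(\lceil A/d\rceil+A'\bigr)\le A-A/d+(d-1)(A'+1)<A,
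\]
so some machine receives at least $d$ jobs of length $3(v-u)$. Hence $D_v=3v$.

One last organization owns a single machine, the jobs of the arcs entering $T$, and $(m-F)T/P$ \emph{blocking jobs} of length $3P$. Here $m$ is the total number of machines. The organizations of the first kind own $F$ machines, so $m>F$. The optimal local makespan of the last organization is the total length of its jobs. This is at least $\tau$ and so imposes no further restriction.

\begin{claim}\label{cl:schedule}
There is an individually rational schedule of makespan at most $\tau$ if and only if the network has a routing.
\end{claim}

\begin{proof}
\textbf{(If.)} A routing splits into $F$ monochromatic paths from $0$ to $T$. Run the jobs of each path in order on one machine, without pausing. On a path of color $c$, the job entering an inner vertex $v$ ends at $3v-c\le D_v$, and the last job ends at $\tau$. The blocking jobs exactly fill the other $m-F$ machines.

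\textbf{(Only if.)} We first separate arc jobs from blocking jobs. Ignoring colors, the network splits into $F$ paths from $0$ to $T$. The color terms at the source and at the sink cancel in total, so the arc jobs have total length $F\tau$. All jobs together have length $m\tau$, and hence every machine is busy throughout $[0,\tau]$.

Define the \emph{weight} of an arc job by the formula for its length, with every vertex replaced by its height. By (a), weights are positive. They are congruent to the lengths modulo $3P$, and the same telescoping shows that they sum to $3PF$. Both $\tau$ and the length of a blocking job are multiples of $3P$. Thus, on any machine that holds an arc job, the weights sum to a positive multiple of $3P$. At most $F$ machines can therefore hold arc jobs. Since these jobs have total length $F\tau$, they fill exactly $F$ machines by themselves.

Let $Z_v=\{3v-2,3v-1,3v\}$. We show by downward induction on $v$ that every job entering $v$ ends in $Z_v$. Exactly $F$ arc jobs end at $\tau$. By individual rationality, they are the $F$ jobs entering $T$. In particular, the job of an arc $(u,T)$ of color $c$ starts at $3u-c$.

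Let $v$ be an inner vertex. By the induction hypothesis and the preceding remark, every job leaving $v$ starts in $Z_v$. It has an immediate predecessor on its machine, which ends in $Z_v$. This predecessor cannot enter a vertex smaller than $v$, by individual rationality. It cannot enter a larger one, by the induction hypothesis. So it enters $v$. Distinct jobs have distinct predecessors, and $v$ has equal in-degree and out-degree. The predecessors are therefore exactly the jobs entering $v$, which completes the induction.

Give an arc entering an inner vertex $v$ the color $c$ if its job ends at $3v-c$. This agrees with the prescribed colors at the source, since the jobs of those arcs have length $D_v$ and must start at time $0$. An arc leaving $v$ then has color $c$ exactly when its job starts at $3v-c$. Hence the predecessor bijection at $v$ preserves colors, and the coloring is a routing.
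\end{proof}

By Claims~\ref{cl:system}--\ref{cl:schedule}, the constructed instance is positive exactly when the formula is satisfiable. It satisfies $3P\le\pmax\le6P=O(\sqrt N)$. The instance and all its optimal local makespans can be written in unary in time $2^{O(\sqrt N)}$. An algorithm with running time $2^{o(\pmax^2)}|I|^{O(1)}$ would therefore decide the formula in time $2^{o(N)}$, contradicting the ETH.\qed

\end{document}
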